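\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ht}{\tilde H}
\newcommand{\mb}{\bar m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{\bf Sharp Convergence Rates of the Arrow-Hurwicz-Uzawa Flow for Network Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when, and how fast, the Arrow-Hurwicz-Uzawa flow solves a least squares problem whose $N$ equations in $m$ unknowns are spread over the nodes of a graph. The eigenvector condition of Liu, Lageman, Anderson and Shi is shown to be insufficient when the Laplacian has repeated eigenvalues, and is replaced by a condition that is exact on every connected graph. Our main result concerns the rate. For data with independent subgaussian entries, we prove an exponential bound on every graph in terms of the algebraic connectivity $\lambda_2$ and a spectral scale $\delta(\cdot)$ read from the diagonal of the Laplacian resolvent. On walk-regular graphs, including all vertex-transitive graphs, and for $\log^2N\le m\le cN$, the rate is $\min\{1,\lambda_2^2,\delta(1/m)^2\}$ up to constant factors in the value and in the argument of $\delta$. With coupling gain $K$, the rate on a random regular graph is of order $\min\{1,K^2/m^2\}$, and no graph of bounded degree does better. Paths, rings, grids and the Euler discretization are also treated.
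\end{abstract}

Keywords: Distributed Algorithms; Least Squares; Saddle-Point Flows; Convergence Rate; Random Matrices.

\section{Introduction}
In a network linear equation, each node knows one row of a linear system and talks only to its neighbors. Consistent systems can be solved by combining consensus with local projections \cite{mou,shi}. For inconsistent systems, the least squares solution can be reached with diminishing gains \cite{lou}, or with saddle-point flows that carry an extra consensus term \cite{wang,cortes}.

Liu, Lageman, Anderson and Shi \cite{liu} studied the plain Arrow-Hurwicz-Uzawa (A-H-U) flow \cite{arrow}, which uses neither device. Their Theorem 1 states that the flow is a least squares solver exactly when the rows held on the support of each Laplacian eigenvector span $\R^m$. The recent monograph \cite[Theorem 2.11]{mono} presents the same result. The theorem is qualitative, and \cite{liu} lists the convergence rate as a future direction. The difficulty is that each node damps only one of its $m$ directions, so that estimates based on strong convexity, such as \cite{qu}, do not apply. To our knowledge, no matching upper and lower bounds on the rate have been available.

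The contributions of this paper are as follows.
\begin{itemize}
\item We show by example that the condition of \cite{liu} is not sufficient, and give the exact condition. We also find, for each graph, the largest $m$ for which the flow can be a solver.
\item As our main result, we bound the rate from below on every graph for random data, and from above by the same expression on walk-regular graphs. No logarithmic factor is lost once $m\ge\log^2N$.
\item We obtain the order of the rate on several graph families. Random regular graphs are optimal among graphs of bounded degree, and a graph of nearly maximal connectivity can be much slower.
\end{itemize}

Section \ref{s2} sets up the problem and discusses earlier work. Section \ref{s3} gives the convergence condition, and Section \ref{s4} the rate. Section \ref{s5} treats discrete time, Section \ref{s6} explains the limits of the results, and Section \ref{s7} concludes.

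\section{Problem Definition}\label{s2}
\subsection{Linear Equation}
Let $H\in\R^{N\times m}$ have rows $h_1^\top,\dots,h_N^\top$, and let $z\in\R^N$. When $\rank H=m$, the least squares solution of $Hy=z$ is $y^*=(H^\top H)^{-1}H^\top z$. Put
\[
Q=\diag(h_1,\dots,h_N)\in\R^{Nm\times N},\qquad \Ht=QQ^\top .
\]
An $N\times N$ matrix $X$ acts on stacked vectors in $\R^{Nm}$ as $X\otimes I_m$, and we omit the factor $I_m$. With $\circ$ denoting the entrywise product, $Q^\top XQ=X\circ HH^\top$. Norms are Euclidean or operator norms, and $\Re X=(X+X^*)/2$.

\subsection{Network}
Node $i$ holds $(h_i,z_i)$. The graph is undirected and connected, with $N\ge2$ nodes and positive edge weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. An eigenvalue $\lambda$ has eigenspace $E_\lambda$, multiplicity $k_\lambda$ and orthogonal projector $\Pi_\lambda$. We set $k_{\max}=\max_{\lambda>0}k_\lambda$ and $\Pi_{\mathcal I}=\sum_{\lambda\in\mathcal I}\Pi_\lambda$ for an interval $\mathcal I$. The graph is \emph{walk-regular} if every $\Pi_\lambda$ has constant diagonal. Vertex-transitive and distance-regular graphs with equal weights have this property.

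\subsection{Distributed Flow}
Node $i$ has state $(x_i,v_i)\in\R^{2m}$, and the flow of \cite{liu} is
\begin{equation}\label{flow}
\dot x=-Lv-\Ht x+Qz,\qquad \dot v=Lx .
\end{equation}
Let $\rank H=m$. By the normal equations,
\[
x^*=\one\otimes y^*,\qquad v^*=L^+(Qz-\Ht x^*)+\Pi_0v(0)
\]
is an equilibrium, where $L^+$ is the pseudoinverse. The error $u=(x-x^*,v-v^*)$ stays in $\mathcal X=\{(x,v):\Pi_0v=0\}$ and satisfies $\dot u=Mu$, with
\[
M=J-BB^\top,\qquad J=\begin{bmatrix}0&-L\\L&0\end{bmatrix},\qquad B=\begin{bmatrix}Q\\0\end{bmatrix}.
\]
We always regard $M$ and $J$ as operators on $\mathcal X$, or on its complexification, of dimension $(2N-1)m$. Since $J$ is skew-symmetric,
\begin{equation}\label{diss}
\Re(u^*Mu)=-\|B^\top u\|^2\le0 .
\end{equation}
The \emph{convergence rate} is $\gamma=\min\{-\Re\mu:\mu\in\sigma(M)\}\ge0$.

\subsection{Discussions}
\subsubsection{Relation to the Eigenvector Condition}
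We refer throughout to the arXiv version of \cite{liu}. Its condition is
\begin{equation}\label{old}
\mathrm{span}\{h_i:\alpha_i\ne0\}=\R^m\quad\text{for every eigenvector $\alpha$ of $L$.}
\end{equation}
The proof of sufficiency takes each eigenvector of $L\otimes I_m$ to be a single Kronecker product. This is valid only for simple eigenvalues.

\medskip\noindent{\bf Example 1.} Take the triangle with unit weights, $z=0$, and $h_1=(1,0)$, $h_2=(0,1)$, $h_3=(1,1)$. Each eigenvector has at least two nonzero entries, so \eqref{old} holds. Let $\xi_1=(0,1)$, $\xi_2=(-1,0)$, $\xi_3=(1,-1)$. Then $h_i^\top\xi_i=0$ and $L\xi=3\xi$. Hence $x=\xi\cos3t$, $v=\xi\sin3t$ solves \eqref{flow} and does not converge.

\subsubsection{Relation to Other Work}
Holding and Lestas \cite{holding} describe the limiting oscillations of general saddle-point flows, and Theorem \ref{t1} below is an instance of that standard observability argument. Matroid union was used for generic ranks of the kind in Proposition \ref{p1} in \cite{nader}. Generic edge weights give a simple spectrum and eigenvectors without zeros \cite{poignard}. None of these works gives a rate for \eqref{flow}. Spectral gaps of oscillator lattices with boundary friction are studied in \cite{becker}.

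The main new result is Theorem \ref{t2}, whose proof adapts three known ideas. Lemma \ref{l1} combines moment comparison with a smaller Gaussian matrix \cite{bvh,cai} with trace bounds in the style of \cite{ht,buch}. Lemma \ref{l2} passes from observability on spectral windows to a resolvent bound, as in \cite{bz}. Lemma \ref{l3} starts from the determinant identity behind the Moldauer--Simonius relation of scattering theory; see \cite{fs}.

\section{Continuous Flow}\label{s3}
\subsection{Convergence Result}
For each eigenvalue $\lambda>0$, define
\[
d_\lambda=\dim\big((E_\lambda\otimes\R^m)\cap\ker Q^\top\big)=mk_\lambda-\rank(\Pi_\lambda\circ HH^\top).
\]
\begin{thm}\label{t1}
Let $\rank H=m$.
\begin{enumerate}[(i)]
\item If $d_\lambda=0$ for all $\lambda>0$, then $\gamma>0$, and every trajectory of \eqref{flow} converges exponentially to $(x^*,v^*)$.
\item Otherwise $\gamma=0$, and $x(t)$ has no limit for any initial value outside a proper affine subspace.
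\end{enumerate}
\end{thm}
\noindent{\em Proof.} Let $Mu=\imath\omega u$ with $\omega\in\R$ and $u=(x,v)\ne0$. By \eqref{diss}, $Q^\top x=0$, so $Ju=\imath\omega u$. If $\omega=0$, then $v=0$ and $x=\one\otimes y$ with $Hy=0$, which forces $u=0$. So $\omega\neq0$, $x\ne0$ and $L^2x=\omega^2x$. Thus $d_{|\omega|}>0$, which proves (i).

For (ii), take $\xi\ne0$ with $L\xi=\lambda\xi$ and $Q^\top\xi=0$. The function $a(t)=\xi^\top(x-x^*)+\imath\,\xi^\top(v-v^*)$ satisfies $\dot a=\imath\lambda a$. Its real part has no limit unless $a(0)=0$. \hfill$\square$

\medskip
Condition \eqref{old} says that the spaces defining the $d_\lambda$ contain no nonzero product $\alpha\otimes y$. Theorem \ref{t1} therefore recovers the theorem of \cite{liu} when $L$ has simple spectrum.

\subsection{Generic Feasibility of $H$}
For a subspace $W\subset\R^N$, let $\supp W$ be the union of the supports of its vectors. Define
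\[
m^*=\min\big\{\lfloor|\supp W|/\dim W\rfloor:\ \{0\}\ne W\subset E_\lambda,\ \lambda>0\big\}.
\]
\begin{prop}\label{p1}
If $m\le m^*$, then $\gamma>0$ for all $H$ outside a proper algebraic set. If $m>m^*$, then $\gamma=0$ for every $H$. On a walk-regular graph, $m^*=\lfloor N/k_{\max}\rfloor$.
\end{prop}
\noindent{\em Proof.} On $W\otimes\R^m$, the equation $Q^\top x=0$ imposes at most $|\supp W|$ constraints. Hence $d_\lambda\ge m\dim W-|\supp W|$, which settles the case $m>m^*$.

Let $m\le m^*$. Let $p_1,\dots,p_N$ be the rows of a basis matrix of $E_\lambda$, and let $r(S)$ be the rank of $\{p_i:i\in S\}$. The vectors of $E_\lambda$ that vanish on $S$ form a space of dimension $k_\lambda-r(S)$. So $N-|S|+m\,r(S)\ge mk_\lambda$ for all $S$. By the matroid union theorem \cite[Ch.~42]{schrijver}, the minimum of the left side is the largest size of a union of $m$ independent sets. Thus the $p_i$ contain $m$ disjoint bases. Choosing $h_i=e_a$ on the $a$-th basis gives $d_\lambda=0$. A minor of $\Pi_\lambda\circ HH^\top$ of order $mk_\lambda$ is therefore a nonzero polynomial in $H$. Generic $H$ also has rank $m$, and Theorem \ref{t1} applies.

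On a walk-regular graph,
\[
\dim W\le\sum_{i\in\supp W}[\Pi_\lambda]_{ii}=|\supp W|\,k_\lambda/N,
\]
with equality for $W=E_\lambda$. \hfill$\square$

\medskip
For example, $m^*=1$ on complete graphs with $N\ge3$, and $m^*=\lfloor N/2\rfloor$ on rings. On a ring of prime length, \eqref{old} holds generically up to $m=N-1$ \cite[Section 3.3]{liu}. Half of that range is in fact infeasible for every $H$.

\section{Convergence Rate}\label{s4}
\subsection{Rate Result}
For $\eta=\Re s>0$, define
\[
F(s)=s(s^2I+L^2)^{-1}=\tfrac12\big[(sI-\imath L)^{-1}+(sI+\imath L)^{-1}\big]
\]
and
\[
\Theta(\eta)=\eta\,\sup_{\omega\in\R}\max_i|F_{ii}(\eta+\imath\omega)|,\qquad
\delta(\theta)=\sup\{\eta>0:\Theta(\eta)\le\theta\},
\]
with $\sup\emptyset=0$. The function $\Theta$ is continuous, is at most $1$, and tends to $1$ at infinity. So $\delta$ is nondecreasing, and finite for $\theta<1$. Also $\Theta(\delta(\theta))=\theta$ whenever $0<\delta(\theta)<\infty$. For $\mathcal I=[\omega-\eta,\omega+\eta]$ we have $\Re F(\eta+\imath\omega)\succeq\Pi_{\mathcal I}/(4\eta)$, and hence
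\begin{equation}\label{window}
\max_i[\Pi_{\mathcal I}]_{ii}\le4\Theta(\eta).
\end{equation}
Informally, $\delta(\theta)$ is the width of the narrowest frequency band that carries a fraction $\theta$ of the spectral mass at some node.

In this section, the entries of $H$ are independent, with mean zero, variance one and $\E\exp(H_{ia}^2/\kappa^2)\le2$. Gaussian and $\pm1$ entries are examples. Constants depend only on $\kappa$ unless stated otherwise. We write $\mb=m+\log^2N$.

\begin{thm}\label{t2}
There are $c,C>0$ such that, for every connected weighted graph with $\mb\le cN$, the following hold with probability at least $1-N^{-2}$.
\begin{enumerate}[(i)]
\item We have $\rank H=m$. For all $z$, all initial values and all $t\ge0$,
\[
\|u(t)\|\le e^{\pi/2}e^{-\rho t}\|u(0)\|,\qquad \rho=c\min\{1,\lambda_2^2,\delta(c/\mb)^2\}.
\]
In particular, $\gamma\ge\rho$.
\item If $\lambda_2\le\delta(c/\mb)$ or $m\ge\log^2N$, then $\gamma\le C\min\{1,\lambda_2^2\}$.
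\item If $m\ge\log^2N$, then $\gamma\le C(\lambda_N/m)^2$.
\item If $m\ge\log^2N$ and the graph is walk-regular, then $\gamma\le C\,\delta(C/m)^2$.
\end{enumerate}
\end{thm}
After halving $c$, a walk-regular graph with $\log^2N\le m\le cN$ thus satisfies
\[
c\min\{1,\lambda_2^2,\delta(c/m)^2\}\ \le\ \gamma\ \le\ C\min\{1,\lambda_2^2,\delta(C/m)^2\}.
\]
The first term is the order of the rate of the centralized flow $\dot y=-N^{-1}H^\top(Hy-z)$. The second comes from slow disagreement modes. The third comes from oscillations that nearly escape the local damping.

\subsection{Key Lemmas}
The first lemma is probabilistic and the other two are deterministic.

\begin{lem}\label{l1}
Let $m\le N$. With probability at least $1-N^{-4}$, for all intervals $\mathcal I$ and all $\theta\ge\max_i[\Pi_{\mathcal I}]_{ii}$,
\begin{align}
\|\Pi_{\mathcal I}(\Ht-I)\Pi_{\mathcal I}\|&\le C_0\big(\sqrt{\mb\theta}+\mb\theta\big),\label{c1}\\
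\|\Pi_{\mathcal I}\circ(HH^\top-mI)\|&\le C_0\big(1+(\mb\theta)^{3/4}\big).\label{c2}
\end{align}
\end{lem}
\noindent{\em Proof.} Fix $\Pi=\Pi_{\mathcal I}\ne0$. It suffices to take $\theta=\max_i\Pi_{ii}\in[1/N,1]$. Call the two matrices $Z_1$ and $Z_2$. Put $n=\lfloor1/\theta\rfloor$, $p=2\lceil4\log N\rceil$ and $\|Z\|_p=(\E\|Z\|^p)^{1/p}$.

\smallskip\noindent Step 1. We reduce to Gaussian entries by a standard argument. Each $Z_j$ has the form
\[
Z(\xi)=\sum_{a,b}D_{ab}(\xi_a\xi_b-\E\xi_a\xi_b),\qquad D_{ab}=D_{ba},
\]
where $\xi$ lists the entries of $H$. Split it into its diagonal part $Z_d$ and off-diagonal part $Z_o$. Let $g$ be standard Gaussian, and let primes denote independent copies.

The contraction principle \cite[Lemma 4.6]{lt} states that $\|\sum X_aD_a\|_p\le A\|\sum Y_aD_a\|_p$ for sequences of independent symmetric variables with $\mathbb P(|X_a|>t)\le A\,\mathbb P(|Y_a|>t)$ for all $t>0$. Decoupling \cite[Section 6.1]{ver}, followed by symmetrization and contraction in each sequence, gives
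\[
\|Z_o(\xi)\|_p\le4\Big\|\sum_{a\ne b}D_{ab}\xi_a\xi_b'\Big\|_p\le C\Big\|\sum_{a\ne b}D_{ab}g_ag_b'\Big\|_p\le C\|Z_o(g)\|_p .
\]
The last step holds because the Gaussian sum equals $\frac12[Z_o(\frac{g+g'}{\sqrt2})-Z_o(\frac{g-g'}{\sqrt2})]$. Symmetrization and contraction also give
\[
\|Z_d(\xi)\|_p\le C\Big\|\sum_aD_{aa}(g_a^2-g_a'^2)\Big\|_p\le2C\|Z_d(g)\|_p .
\]
Finally, $Z_d(g)$ is the conditional expectation of $Z(g)$ given all the $|g_a|$. Hence $\|Z(\xi)\|_p\le C'\|Z(g)\|_p$.

\smallskip\noindent Step 2. Let $H$ be Gaussian and $A_i=\Pi e_ie_i^\top\Pi$. With cyclic indices, $\tr Z_1^p$ and $\tr Z_2^p$ are the sums over $i_1,\dots,i_p\le N$ and $a_1,\dots,a_p\le m$ of $\tr(A_{i_1}\cdots A_{i_p})$ times, respectively,
\[
\prod_t(H_{i_ta_{t-1}}H_{i_ta_t}-1_{a_{t-1}=a_t})\quad\text{and}\quad\prod_t(H_{i_ta_t}H_{i_{t+1}a_t}-1_{i_t=i_{t+1}}).
\]
By Wick's formula, each expectation is a sum over the pairings $\pi$ of the $2p$ entries that pair no two entries in the same bracket. A pairing identifies the indices $a_t$ into $q(\pi)$ classes, and the indices $i_t$ into $b(\pi)$ blocks. Therefore
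\[
\E\tr Z_j^p=\sum_\pi m^{q(\pi)}\tr S_\pi,\qquad S_\pi=\sum_{i\text{ constant on blocks}}A_{i_1}\cdots A_{i_p}.
\]

We claim that $\|S_\pi\|\le n^{b(\pi)-p}$. Attach an auxiliary tensor factor $\R^N$ to each block with at least two elements. Then $S_\pi$ is a product of $p$ operators, each extended by the identity on the other auxiliary factors. The first, intermediate and last positions of a block contribute
\[
\sum_iA_i\otimes e_i^\top,\qquad\sum_iA_i\otimes e_ie_i^\top,\qquad\sum_iA_i\otimes e_i ,
\]
and a singleton contributes $\sum_iA_i=\Pi$. Since $\|A_i\|\le1/n$ and $\sum_iA_i^2\preceq I/n$, the three norms are at most $n^{-1/2}$, $n^{-1}$ and $n^{-1/2}$. A block of size $k$ thus contributes at most $n^{1-k}$, which proves the claim.

For the projector $\one\one^\top/n$ on $\R^n$, the same expansion has $\tr S_\pi=n^{b(\pi)-p}$ exactly. So $\E\tr Z_j^p\le N\,\E\tr W_j^p$, where $G$ is an $n\times m$ standard Gaussian matrix and
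\[
W_1=G^\top G/n-I_m,\qquad W_2=(GG^\top-mI_n)/n .
\]

\smallskip\noindent Step 3. As $m,n\le N$, we obtain $\|Z_j\|_p\le N^{2/p}\|W_j\|_p$. The Wishart estimate $\|G^\top G-nI\|_p\le C(\sqrt{n(m+p)}+m+p)$ \cite[Theorem 4.6.1]{ver}, applied to $G$ and to $G^\top$, gives
\[
\|Z_1\|_p\le C\big(\sqrt{\theta(m+p)}+\theta(m+p)\big),\qquad
\|Z_2\|_p\le C\big(1+\sqrt{m\theta}+\theta(\sqrt{mp}+p)\big).
\]
Since $p\le C\sqrt{\mb}$ and $\theta\le1$, these are bounded by the right sides of \eqref{c1} and \eqref{c2}. Markov's inequality gives $\mathbb P(\|Z_j\|>e\|Z_j\|_p)\le N^{-8}$, and there are at most $N^2$ projectors to consider. \hfill$\square$

\medskip
The next two lemmas concern the transfer function
\[
\Phi(s)=B^\top R_0(s)B=F(s)\circ HH^\top,\qquad R_0(s)=(sI-J)^{-1}.
\]
For $\eta=\Re s>0$, the matrix $R_0$ is normal and $\Re R_0=\eta R_0^*R_0$. In particular, $\Re\Phi\succeq0$.

\begin{lem}\label{l2}
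Let $\eta>0$ and $A\ge1$. Suppose that $\|\Phi(s)\|\le A/\eta$ whenever $\Re s=\eta$. Suppose also that $\Pi_{\mathcal I}\Ht\Pi_{\mathcal I}\succeq\frac12\Pi_{\mathcal I}$ for every interval $\mathcal I$ of length $2\eta$. Then, with $\beta=\min\{1,\eta,\lambda_2\}$ and $c_A>0$ depending only on $A$,
\[
\|e^{tM}\|\le e^{\pi/2}e^{-c_A\beta^2t},\qquad t\ge0 .
\]
\end{lem}
\noindent{\em Proof.} Wei's theorem \cite[Theorem 1.3]{wei} states that if $-M$ is m-accretive, as \eqref{diss} ensures here, then $\|e^{tM}\|\le e^{\pi/2-\Psi t}$, where
\[
\Psi=\inf\{\|(\imath\omega-M)u\|:\omega\in\R,\ \|u\|=1\}.
\]
Fix $\omega$ and a unit vector $u=(x,v)$. Put $r=(\imath\omega-M)u$, $\varepsilon=\|r\|$ and $y=B^\top u$. Then $\|y\|^2\le\varepsilon$ by \eqref{diss}, and $(\imath\omega-J)u=r-By$. Below, $\lesssim$ hides constants depending on $A$.

\smallskip\noindent Step 1. We bound $x$. Let $P$ project onto the eigenvalues $\imath\nu$ of $J$ with $|\nu-\omega|\le\eta$. Let $R$ be the inverse of $\imath\omega-J$ on $\ker P$, extended by zero. Thus $(I-P)u=R(r-By)$. Write $R_0=R_0(\eta+\imath\omega)$. Comparing eigenvalues gives
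\[
\|R\|\le1/\eta,\qquad R^*R=RR^*\preceq(2/\eta)\,\Re R_0,\qquad |R-R_0|\preceq\sqrt2\,\Re R_0 .
\]
The last inequality uses
\[
\Big|\frac{1_{|t|>\eta}}{\imath t}-\frac1{\eta+\imath t}\Big|\le\frac{\sqrt2\,\eta}{\eta^2+t^2},\qquad t\in\R .
\]
All these operators commute, and $\|B^\top(\Re R_0)B\|\le A/\eta$. Hence $\|RB\|$, $\|B^\top R\|$ and $\|B^\top RB\|$ are all $\lesssim1/\eta$, and
\[
\|(I-P)u\|+\|B^\top(I-P)u\|\lesssim(\varepsilon+\sqrt\varepsilon)/\eta .
\]
The first component $x'$ of $Pu$ lies in the range of $\Pi_{\mathcal I}$ with $\mathcal I=[|\omega|-\eta,|\omega|+\eta]$. So
\[
\|x'\|\le\sqrt2\,\|B^\top Pu\|\le\sqrt2\big(\|y\|+\|B^\top(I-P)u\|\big).
\]
We conclude that $\|x\|\lesssim(\varepsilon+\sqrt\varepsilon)/\beta$.

\smallskip\noindent Step 2. We bound $v$. With $r=(r_1,r_2)$,
\[
Lv=r_1-Qy-\imath\omega x,\qquad \imath\omega v=r_2+Lx .
\]
Use the first equation on the positive eigenvalues $\lambda\ge|\omega|$, and the second on those below $|\omega|$. Since $\Pi_0v=0$,
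\[
\|v\|\le2\|x\|+2\varepsilon/\lambda_2+\|L^+Q\|\,\|y\| .
\]
Moreover, $(L^+)^2\preceq(1+\eta^2/\lambda_2^2)F(\eta)/\eta$, so $\|L^+Q\|^2\le A(\eta^{-2}+\lambda_2^{-2})$. Together with Step 1, this gives $1\lesssim(\varepsilon+\sqrt\varepsilon)/\beta$. Thus $\varepsilon\ge c_A\beta^2$. \hfill$\square$

\begin{lem}\label{l3}
Suppose that $\max_i\|h_i\|^2\le2m$, and that $\|(I+\Phi(s))^{-1}\|\le\eta/4$ at one point $s$ with $\Re s=\eta>0$. Then $\gamma\le6\eta^2$.
\end{lem}
\noindent{\em Proof.} Let $\mu_k$ be the eigenvalues of $M$, with algebraic multiplicity, and put $\gamma_k=-\Re\mu_k\ge0$. Taking the trace gives $\gamma\le2N/(2N-1)\le4/3$. We may therefore assume $\eta\le1/2$.

Put $Y=(I+\Phi)^{-1}$ and $\tau=\Re\tr R_0>0$. The spectrum of $J$ shows that $\tau\ge m\,\Re\tr F$. Hence
\[
\tr\Re\Phi=\sum_i\|h_i\|^2\,\Re F_{ii}\le2\tau .
\]
We use the identities
\[
\det(s-M)=\det(s-J)\det(I+\Phi),\qquad\det(s+M^\top)=\det(s-J)\det(I-\Phi).
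\]

\smallskip\noindent Step 1. Logarithmic differentiation of the first identity gives
\[
\tr(s-M)^{-1}=\tr R_0-\tr(YB^\top R_0^2B).
\]
Both $B^\top R_0$ and $R_0B$ have squared Frobenius norm $\tr\Re\Phi/\eta$. The last trace therefore has modulus at most $\|Y\|\cdot2\tau/\eta\le\tau/2$. Taking real parts,
\begin{equation}\label{count}
\sum_k\frac{\eta+\gamma_k}{|s-\mu_k|^2}\ge\frac\tau2 .
\end{equation}

\smallskip\noindent Step 2. Let $W=Y^*(\Re\Phi)Y$. Then $Y^*(I-\Phi)^*(I-\Phi)Y=I-4W$. The squared modulus of the quotient of the two identities is
\[
\prod_k\Big(1-\frac{4\eta\gamma_k}{|s-\mu_k|^2}\Big)=\det(I-4W).
\]
Here $0\preceq W=\Re Y-Y^*Y\preceq I/8$. Now $t\le-\log(1-t)$ on $[0,1)$, and $-\log(1-t)\le2t$ on $[0,1/2]$. It follows that
\begin{equation}\label{width}
\sum_k\frac{4\eta\gamma_k}{|s-\mu_k|^2}\le8\tr W\le8\|Y\|^2\tr\Re\Phi\le\eta^2\tau .
\end{equation}
By \eqref{count} and \eqref{width}, some $k$ satisfies $\gamma_k\le\frac\eta2(\eta+\gamma_k)$. Hence $\gamma\le\eta^2$. \hfill$\square$

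\subsection{Proof of Theorem \ref{t2}}
We work on the event of Lemma \ref{l1}. Taking $c$ small makes $N$ as large, and $\mb/N$ as small, as needed. Applying \eqref{c1} to $\Pi_0$ gives
\begin{equation}\label{gram}
\tfrac12I\preceq H^\top H/N\preceq\tfrac32I .
\end{equation}
So $\rank H=m$, and the trace of $M$ gives $\gamma\le1$.

When $m\ge\log^2N$, we add two further events. By Bernstein's inequality, with probability at least $1-N^{-4}$,
\begin{equation}\label{rows}
m/2\le\|h_i\|^2\le2m\quad\text{for all }i .
\end{equation}
Next, fix a unit vector $\alpha\in E_{\lambda_2}$ and put $w_a=(\alpha_iH_{ia})_{i\le N}$. With probability at least $1-N^{-4}$,
\begin{equation}\label{cols}
\|H^\top w_a\|^2\le C_1m(1+\|w_a\|^2)\quad\text{for all }a\le m .
\end{equation}
Indeed, the $a$-th entry of $H^\top w_a$ is $\sum_i\alpha_i(H_{ia}^2-1)$, because $\alpha\perp\one$. By Bernstein's inequality, it is $O(\log N)$ outside probability $N^{-6}$. Given column $a$, the other entries are independent and subgaussian at scale $\|w_a\|$. Their squares sum to $O(m\|w_a\|^2)$ outside probability $2e^{-m}$.

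\medskip\noindent Step 1. We show that, for every $s$ with $\Re s=\eta>0$,
\begin{equation}\label{phi}
\big\|\Phi(s)-m\diag(F_{ii}(s))\big\|\le\frac{C_2}\eta\Big(1+(\mb\,\Theta(\eta))^{3/4}\Big).
\end{equation}
For $f(t)=1/(\eta+\imath t)$,
\[
f(t)=\int_0^\infty\big[f'(-r)1_{[-r,0)}(t)-f'(r)1_{[0,r]}(t)\big]\,dr,\qquad |f'(\pm r)|=\frac1{\eta^2+r^2}.
\]
So $F(\eta+\imath\omega)=\frac12[f(\omega-L)+f(\omega+L)]$ is an integral of projectors $\Pi_{\mathcal I}$ for intervals of length $r$. By \eqref{window}, their diagonal entries are at most $4\Theta(\eta)(1+r/\eta)$. The matrix in \eqref{phi} equals $F(s)\circ(HH^\top-mI)$. By \eqref{c2}, its norm is at most
\[
2C_0\int_0^\infty\frac{1+\big(4\mb\,\Theta(\eta)(1+r/\eta)\big)^{3/4}}{\eta^2+r^2}\,dr,
\]
which proves \eqref{phi}.

\medskip\noindent Step 2. We prove (i). Put $\eta=\delta(c/\mb)$. If $\eta=0$, the claim follows from \eqref{diss}. Otherwise $\Theta(\eta)=c/\mb$, and \eqref{phi} gives $\|\Phi(s)\|\le(1+2C_2)/\eta$ on $\Re s=\eta$. For small $c$, \eqref{window} and \eqref{c1} give $\Pi_{\mathcal I}\Ht\Pi_{\mathcal I}\succeq\frac12\Pi_{\mathcal I}$ for all intervals of length $2\eta$. Lemma \ref{l2} now applies.

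\medskip\noindent Step 3. We prove (ii). We first find an $(m+1)$-dimensional subspace of $(E_0+E_{\lambda_2})\otimes\R^m$ on which $\|Q^\top x\|^2\ge\|x\|^2/4$. If $\lambda_2\le\delta(c/\mb)$, this follows from Step 2.

If $m\ge\log^2N$, then \eqref{rows} gives $\sum_a\|w_a\|^2\ge m/2$. Choose $a$ with $\|w_a\|^2\ge1/2$, and consider the vectors $x=N^{-1/2}\one\otimes y+b\,\alpha\otimes e_a$. We have $Q^\top x=N^{-1/2}Hy+bw_a$. By \eqref{gram} and \eqref{cols}, and because $m/N$ is small,
\[
\|Q^\top x\|^2\ge\tfrac12\|y\|^2+b^2\|w_a\|^2-2\sqrt{3C_1m/N}\,\|y\|\,|b|\,\|w_a\|\ge\tfrac14\|x\|^2 .
\]

Now let $T(t)=t^2I-t\Ht+L^2$, and suppose $\lambda_2<1/8$. At $t_0=8\lambda_2^2$ we have $t_0^2-t_0/4+\lambda_2^2<0$, so $T(t_0)$ is negative definite on the subspace. The $(m+1)$-th smallest eigenvalue of $T(t)$ is thus negative at $t_0$, and it equals $\lambda_2^2>0$ at $t=0$. Hence $T(t)x=0$ for some $t\in(0,t_0)$ and $x\ne0$. Then $(x,-Lx/t)\in\mathcal X$ is an eigenvector of $M$ with eigenvalue $-t$, so $\gamma\le8\lambda_2^2$. If $\lambda_2\ge1/8$, use $\gamma\le1$.

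\medskip\noindent Step 4. We prove (iii). We may assume $m\ge48$. Take $\eta=48\lambda_N/m\le\lambda_N$ and $s=\eta+2\imath\lambda_N$. For $t\in[\lambda_N,3\lambda_N]$ we have $t/(\eta^2+t^2)\ge1/(6\lambda_N)$. Hence $-\Im F(s)\succeq I/(6\lambda_N)$. By \eqref{rows},
\[
-\Im\Phi(s)\succeq\frac m{12\lambda_N}I=\frac4\eta I .
\]
So $\|(I+\Phi(s))^{-1}\|\le\eta/4$, and Lemma \ref{l3} applies.

\medskip\noindent Step 5. We prove (iv). Choose $C\ge8$ with $C_2(1+(2C)^{3/4})\le C/2$, and put $\eta=\delta(C/m)$. There is nothing to prove if $\eta=\infty$.

Suppose $\eta=0$. As $\eta'\downarrow0$, the value $\Theta(\eta')$ tends to the largest modulus of a residue of $F_{ii}$, which is at most $k_{\max}/N$. Hence $k_{\max}/N\ge C/m$, and Proposition \ref{p1} gives $\gamma=0$.

Otherwise $\Theta(\eta)=C/m$. The supremum over $\omega$ is attained, and all $F_{ii}$ coincide. So there is $s$ with $\Re s=\eta$ and $m|F_{ii}(s)|=C/\eta$ for all $i$. Since $\Re F_{ii}\ge0$, we have $|1+mF_{ii}(s)|\ge C/\eta$. By \eqref{phi} and $\mb\le2m$, the smallest singular value of $I+\Phi(s)$ is at least $C/(2\eta)\ge4/\eta$. Lemma \ref{l3} gives $\gamma\le6\eta^2$.

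All statements persist when $c$ is decreased and $C$ is increased, so one pair of constants serves throughout. \hfill$\square$

\subsection{Rates on Fundamental Graphs}
Give every edge the weight $K>0$. This multiplies $\lambda_2$, $\lambda_N$ and $\delta$ by $K$, so we compute them for $K=1$. The estimates below hold on the event of Theorem \ref{t2}. We write $\asymp$ for equality up to constant factors.

\medskip\noindent{\bf [Path, Ring, Grid and Torus]} On a path or ring with $n$ nodes, the distinct eigenvalues are $4\sin^2(\pi k/2n)$ for $0\le k<n$, or $4\sin^2(\pi k/n)$ for $0\le k\le n/2$, respectively. The $j$-th and $k$-th of them differ by at least $4(j-k)^2/n^2$, and $[\Pi_\lambda]_{ii}\le2/n$. Counting from the eigenvalue nearest to $\omega$, we get
\begin{equation}\label{ring}
\sum_\lambda\frac{\eta\,[\Pi_\lambda]_{ii}}{|\eta+\imath(\omega-\lambda)|}\le\frac Cn\sum_{j\in\mathbb Z}\frac\eta{\eta+j^2/n^2}\le C'\Big(\frac1n+\sqrt\eta\Big).
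\end{equation}
Node spectral measures convolve under Cartesian products. The same bound therefore holds on grids and tori of side $n$ in any dimension. Since $\lambda_2\asymp n^{-2}$, we have $\Theta(\lambda_2)=O(1/n)$. So $\lambda_2\le\delta(c/\mb)$ whenever $\mb\le c'n$. For all such $m$, including bounded $m$, parts (i) and (ii) give
\[
\gamma\asymp\min\{1,K^2n^{-4}\}.
\]

\medskip\noindent{\bf [Random Regular Graph]} Fix $d\ge3$ and $a\in(0,1)$, on which the constants may now depend. Draw a uniform $d$-regular graph independently of $H$. We use two known facts, each valid with probability tending to one.
\begin{itemize}
\item $\lambda_2$ is bounded away from zero \cite{friedman}.
\item $\max_i|[(L-\zeta I)^{-1}]_{ii}|=O(1)$ uniformly for $\Im\zeta\ge N^{-1+a/2}$. This follows from the local law \cite[Theorem 4.2]{hy} and the bound on the diagonal of the tree-extension Green's function in the same paper.
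\end{itemize}
Thus $\Theta(\eta)=O(\eta)$ for $\eta\ge N^{-1+a/2}$. For $\log^2N\le m\le N^{1-a}$, this gives $\delta(c/\mb)\ge c'/m$. Parts (i)--(iii) yield
\[
\gamma\asymp\min\{1,K^2/m^2\}.
\]
A gain of order $m$ is therefore necessary and sufficient for the centralized rate. Every graph of maximum degree $d$ has $\lambda_N\le2dK$. By (ii) and (iii), none is faster by more than a constant factor.

\medskip\noindent{\bf [Complement of a Ring]} This graph is vertex-transitive. Its positive eigenvalues are $N-4\sin^2(\pi k/N)$ for $0<k<N$, so $\lambda_2\ge N-4$. As in \eqref{ring}, $\Theta(\eta)\le C(1/N+\sqrt\eta)$. Applying \eqref{window} to $[N-\eta,N+\eta]$ gives $\Theta(\eta)\ge c\min\{1,\sqrt\eta\}-1/N$. Hence $\delta(\theta)\asymp\theta^2$ for $C'/N\le\theta\le c'$. For $\log^2N\le m\le c''N$, parts (i), (ii) and (iv) give
\[
\gamma\asymp\min\{1,K^2/m^4\}.
\]
Although almost all edges are present, the centralized rate requires a gain of order $m^2$.

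\section{Discrete-time Algorithm}\label{s5}
The Euler scheme for \eqref{flow} with step $\epsilon>0$, considered in \cite{liu}, has error dynamics $u(k+1)=(I+\epsilon M)u(k)$.

\begin{thm}\label{t3}
Let $\rank H=m$. If some $d_\lambda>0$, the scheme has unbounded trajectories for every $\epsilon>0$. Otherwise, for
\[
\epsilon\le\min\{\gamma/\lambda_N^2,\ 1/\max_i\|h_i\|^2\},
\]
the spectral radius of $I+\epsilon M$ is at most $\sqrt{1-\epsilon\gamma}$.
\end{thm}
\noindent{\em Proof.} If $d_\lambda>0$, then $1+\imath\epsilon\lambda$ is an eigenvalue of modulus greater than one. In the other case, any eigenvector $(x,v)$ of $M$ has $x\ne0$. With $\|x\|=1$, its eigenvalue satisfies $\mu^2+\mu\,x^*\Ht x+\|Lx\|^2=0$. So $|\mu|\le\lambda_N$ if $\mu$ is not real, and $|\mu|\le\max_i\|h_i\|^2$ if it is. Either way $\epsilon|\mu|^2\le-\Re\mu$, and hence $|1+\epsilon\mu|^2\le1-\epsilon\gamma$. \hfill$\square$

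\medskip
On the random regular graphs above, $K=m$ and $\epsilon=c/m^2$ give an asymptotic contraction factor $1-c'/m^2$ per step, independent of $N$.

\section{Further Discussions}\label{s6}
Theorem \ref{t2} leaves three gaps. First, its bounds evaluate $\delta$ at different multiples of $1/m$. They have the same order when $\delta$ varies regularly, but they need not when $m$ is comparable to $m^*$. Second, for $m<\log^2N$ we have matching bounds only when $\lambda_2\le\delta(c/\mb)$. Third, on irregular graphs, part (i) is governed by the worst node, and one localized eigenvector can make it void.

Walk-regularity can be relaxed in (iv). The argument of Step 5 gives $\gamma\le6\eta^2$ on any graph, provided that $m\ge\log^2N$ and that some $s$ with $\Re s=\eta$ satisfies
\[
m\eta\min_i|F_{ii}(s)|\ge4+C_2\big(1+(\mb\,\Theta(\eta))^{3/4}\big).
\]

\section{Conclusions}\label{s7}
We gave an exact convergence condition for the A-H-U least squares flow, and found the largest number of unknowns that each graph supports. For random data, we bounded the rate on every graph and proved corresponding upper bounds, which determine its order on paths, rings, grids, random regular graphs and complements of rings. The rate depends on how the Laplacian eigenvalues cluster as well as on connectivity. Sharp rates near $m^*$, for correlated data, and on directed or switching networks remain to be found.

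\end{document}
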